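# On the Limits of Gaussian Majorization for Chance-Constrained Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

Gaussian majorization, as used by Ben-Tal and Nemirovski, certifies a linear matrix inequality (LMI) with bounded random perturbations by simulating it with Gaussian ones. We determine, within an absolute factor in the risk, the best dimension-free certificate of this kind when the perturbations $\zeta_l$ are independent, have zero means, and lie in $[-1,1]$. Let $\mathrm{Erf}$ be the standard normal tail and let $\sigma=\sqrt{\pi/2}$. If a standard Gaussian vector leaves a closed convex set $Q$ with probability $\mathrm{Erf}(r)$, then $\zeta$ leaves $\sigma Q$ with probability at most $5.46\,\mathrm{Erf}(\sigma r)$. This extends the Eaton–Pinelis inequality from half-spaces to all convex sets, and multiplies by $\pi/2$ the exponent obtainable from convex dominance. Conversely, for every proper closed convex $Q$ with the origin in its interior, we construct diagonal LMIs that, in the limit, have the same Gaussian risks as $Q$ and attain the bound without the factor $5.46$, at all dilations simultaneously. For $\gamma<\sigma$, a bound on the Gaussian risk of $Q$ alone certifies nothing about $\gamma Q$.

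*Key words:* chance constraints; linear matrix inequalities; Gaussian majorization; tail comparison

## 1. Introduction

This paper concerns the randomly perturbed LMI

$$\gamma\Upsilon B_0+\sum_{l=1}^d\zeta_lB_l\succeq0. \tag{1}$$

Here $\zeta\in\mathbf R^d$ is random, $\Upsilon>0$ is a reference level, $\gamma>0$ is a safety factor, and the symmetric $n\times n$ matrices $B_l$ satisfy

$$\mathrm{Arrow}(B_0,\dots,B_d):=\begin{bmatrix}B_0&B_1&\cdots&B_d\\ B_1&B_0&&\\ \vdots&&\ddots&\\ B_d&&&B_0\end{bmatrix}\succeq0. \tag{2}$$

Relation (1) says that $\zeta\in\gamma Q$, where

$$Q=\Big\{u\in\mathbf R^d:\ \Upsilon B_0+\sum_l u_lB_l\succeq0\Big\}. \tag{3}$$

Ben-Tal and Nemirovski [2] build safe approximations of chance-constrained LMIs by imposing (2) and then calibrating the safety factor by simulation. For bounded perturbations, their best numerical results come from *Gaussian majorization*. One estimates the *Gaussian risk* $\mathrm{Prob}\{\eta\notin Q\}$, $\eta\sim\mathcal N(0,I_d)$, and converts the estimate into a bound on the true risk $\mathrm{Prob}\{\zeta\notin\gamma Q\}$. We ask how good this conversion can be.

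Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. As in [2], write $\mathrm{Erf}=1-\Phi$, with inverse $\mathrm{ErfInv}$. Put $\sigma=\sqrt{\pi/2}$. If the $\zeta_l$ are independent, have zero means, and lie in $[-1,1]$, then $\zeta$ is convexly dominated by $\sigma\eta$. The Majorization Theorem [2, Proposition 5.2(ix)], which refines a result of Nemirovski and Shapiro [13], uses this fact. For $\gamma>\sigma$ it turns a Gaussian risk $\mathrm{Erf}(r)$, $r>0$, into a bound that is never below $\mathrm{Erf}(\gamma r/\sigma)$. No argument that uses only this dominance can go lower, since $\sigma\eta$ dominates itself. Fresen [8] describes the exact scalar tail bounds implied by convex dominance.

Much more is known for half-spaces. The inequality conjectured by Eaton and proved by Pinelis [14] bounds the risk for random signs by a constant times $\mathrm{Erf}(\gamma r)$. Bobkov et al. [4] gave an inductive proof, and Bentkus and Dzindzalieta [3] found the best constant, $3.178\ldots$. There are comparisons for cylinders over Euclidean balls [14] and over planar ellipses (Chasapis et al. [6]). However, as noted in [6], the $\ell_1$-ball rules out an undilated comparison for general convex sets.

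Concentration inequalities such as that of Talagrand [15] do cover all convex sets, but with a smaller exponent than the Gaussian one. For suprema of Bernoulli processes, an inequality of Augeri [1] yields the Gaussian exponent beyond a numerical multiple of the mean.

We show that the half-space bound holds, up to the factor $5.46$, for *every* closed convex set once $\gamma\ge\sigma$, while for $\gamma<\sigma$ the true risk can be arbitrarily close to one. We also find the optimal dependence on $\Upsilon$, and prove a lower bound that persists when the Gaussian risks of other dilates of $Q$ are known too.

Section 2 states the results and outlines the argument. The upper bound is proved in §3 and the lower bounds in §4. Section 5 treats convex Lipschitz functions and unimodal perturbations, and §6 illustrates the effect on calibration. Three scalar lemmas are proved in the appendix.

## 2. Assumptions, results, strategy

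Unless stated otherwise, the perturbations obey case (A.1) of [2]:

**Assumption A.** *The variables $\zeta_1,\dots,\zeta_d$ are independent, have zero means, and take values in $[-1,1]$.*

Throughout, $\eta$ is a standard Gaussian vector and $\xi$ is a vector of independent symmetric signs, each of the dimension required by the context. We set

$$m=1/\sigma=2\varphi(0),\qquad r_0=\sqrt3\,m,\qquad C=e\,\frac{\mathrm{Erf}(r_0)}{\mathrm{Erf}(\sqrt3)}.$$

Since $\mathrm{Erf}(r_0)\approx0.08349$ and $\mathrm{Erf}(\sqrt3)\approx0.04163$, we have $5.4<C<5.46$.

**Theorem 2.1.** *Let $\zeta$ satisfy Assumption A, and let $Q\subset\mathbf R^d$ be closed and convex. Then for every real $r$,*

$$\mathrm{Prob}\{\eta\notin Q\}\le\mathrm{Erf}(r)\quad\Rightarrow\quad\mathrm{Prob}\{\zeta\notin\sigma Q\}\le C\,\mathrm{Erf}(\sigma r). \tag{4}$$

By the half-space case [3], $C$ cannot be replaced with a number below $3.178$.

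The simulation stage of the calibration procedure in [2] records only which dilates of $Q$ contain each sample point. It can therefore learn at most the function

$$p_Q(s)=\Phi^{-1}\big(\mathrm{Prob}\{\eta\in sQ\}\big),\qquad s>0.$$

By (4), the true risk of $\sigma sQ$ is at most $C\,\mathrm{Erf}(\sigma p_Q(s))$. The next result shows that this is tight for every function $p_Q$ that can occur. All balls below are Euclidean and centered at the origin.

**Theorem 2.2.** *Let $Q\ne\mathbf R^d$ be a closed convex set containing the ball of radius $\Upsilon>0$. There are sets $Q_k$ of the form (3), in growing dimensions and with diagonal matrices satisfying (2), such that for every $s>0$, as $k\to\infty$,*

$$\mathrm{Prob}\{\eta\notin sQ_k\}\to\mathrm{Erf}(p_Q(s)),\qquad \mathrm{Prob}\{\xi\notin\sigma sQ_k\}\to\mathrm{Erf}(\sigma p_Q(s)). \tag{5}$$

Consider any dimension-free bound on the true risk of $\sigma sQ$ that depends only on $\Upsilon$ and, continuously, on finitely many values of $p_Q$. Applying it to $Q_k$ and passing to the limit shows that it is at least $\mathrm{Erf}(\sigma p_Q(s))$. Thus it cannot beat (4) by more than the factor $C$ on *any* instance.

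For a single simulated level we obtain an explicit answer. Given $\chi\in(0,1/2)$, let $V(\chi,\Upsilon,\gamma)$ be the supremum of the probability that (1) fails. The supremum is over all $n$ and $d$, all $\zeta$ satisfying Assumption A, and all matrices satisfying (2) for which the set (3) has Gaussian risk at most $\chi$.

**Theorem 2.3.** *Let $r=\mathrm{ErfInv}(\chi)$ and $T=\sigma r+(\gamma-\sigma)\max[\Upsilon,r]$.*

(i) *If $0<\gamma<\sigma$, then $V(\chi,\Upsilon,\gamma)=1$.*

(ii) *If $\gamma\ge\sigma$, then $\mathrm{Erf}(T)\le V(\chi,\Upsilon,\gamma)\le C\,\mathrm{Erf}(T)$.*

The bound for Gaussian perturbations in [2, Theorem 3.1] is $\mathrm{Erf}(T)$ with $\sigma$ replaced by $1$.

### 2.1. The strategy

We prove (4) by induction on $d$, following the scheme that Bobkov et al. [4] used for half-spaces. Ehrhard's inequality encodes the Gaussian measures of the sections of $Q$ in a planar convex set, a reduction familiar from Ehrhard [7] and Latała and Oleszkiewicz [10].

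The new step is Proposition 3.1. It shows that this planar set can be replaced, with no loss of Gaussian measure, by the half-plane under its chord over $[-m,m]$. After that, the half-space induction step applies.

For the lower bounds we couple two statistics. A normalized sum has the same limit law under signs and under Gaussians, whereas a normalized $\ell_1$-norm is larger under signs by the factor $\sigma$.

## 3. The upper bound

### 3.1. Preliminaries

Write $G(A)=\mathrm{Prob}\{\eta\in A\}$. We use four known facts.

**(F1)** (Ehrhard [7].) For convex sets $A,A'$ of positive measure and $\lambda\in(0,1)$,
$$\Phi^{-1}(G(\lambda A+(1-\lambda)A'))\ge\lambda\Phi^{-1}(G(A))+(1-\lambda)\Phi^{-1}(G(A')).$$

**(F2)** (Borell [5].) Adding the ball of radius $t$ to a closed set $A$ increases $\Phi^{-1}(G(A))$ by at least $t$.

**(F3)** (See Lovász and Vempala [12, §5].) A nonconstant affine function $Z$ of a vector with log-concave density has a log-concave density and a log-concave tail function. It satisfies Grünbaum's inequality $\mathrm{Prob}\{Z\ge\mathbf EZ\}\ge1/e$.

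**(F4)** A convex set of Gaussian measure $\Phi(r)$, $r>0$, contains the open ball of radius $r$. This follows by separation; see [2, Lemma 3.1(i)].

For real $z$, set $v=2\Phi(z)-1$ and $w=e^{-z^2/2}$. A standard normal variable $g$ then satisfies

$$\mathrm{Prob}\{g>-z\}=\frac{1+v}2,\qquad \mathbf E\{g\mid g>-z\}=\frac{mw}{1+v},\qquad \mathbf E\{g\mid g<-z\}=-\frac{mw}{1-v}. \tag{6}$$

The next three lemmas are proved in the appendix.

**Lemma 3.1.** *With this notation, $1-v^2\le w\sqrt{1-v^2/3}$.*

**Lemma 3.2.** *If $Z$ has a log-concave density on $\mathbf R$, $\mathbf EZ\ge0$, and $r\ge r_0$, then $\mathbf E\,\Phi(Z-r)\ge\mathrm{Erf}(r)$.*

**Lemma 3.3** (Bobkov et al. [4]). *For $x\ge\sqrt3$ and $|a|<1$,*
$$\tfrac12\mathrm{Erf}\Big(\frac{x-a}{\sqrt{1-a^2}}\Big)+\tfrac12\mathrm{Erf}\Big(\frac{x+a}{\sqrt{1-a^2}}\Big)\le\mathrm{Erf}(x).$$

Small values of $r$ are handled by a variant of the classical device of conditioning Gaussians on their signs (see Ledoux and Talagrand [11, Chapter 4]).

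**Lemma 3.4.** *Theorem 2.1 holds for $r\le r_0$.*

**Proof.** For $r\le0$ the bound exceeds one, so let $0<r\le r_0$. Every zero-mean law on $[-1,1]$ is a mixture of zero-mean laws on $[-1,1]$ with at most two atoms. By independence, we may assume that each $\zeta_l$ has such a law.

Fix $l$. For some $\tau\in[0,1]$ and $|v|<1$, the variable $\zeta_l$ equals $\tau(1-v)$ with probability $(1+v)/2$ and $-\tau(1+v)$ otherwise. Let $z,w$ correspond to $v$ as in (6). By Lemma 3.1, $\lambda=\tau(1-v^2)/w$ lies in $[0,1]$. Take independent standard normal variables $g_l,g_l'$, give $\zeta_l$ its first value when $g_l>-z$, and put
$$\eta_l=\lambda g_l+\sqrt{1-\lambda^2}\,g_l'.$$

Do this independently for all $l$, and condition on which of the $d$ threshold events occur. The conditional density of $\eta$ is log-concave, and by (6) its mean is $m\zeta$. If $m\zeta\notin Q$, some closed half-space with $m\zeta$ on its boundary misses $Q$. By (F3), this half-space has conditional probability at least $1/e$. Hence $\mathrm{Prob}\{m\zeta\notin Q\}\le e\,\mathrm{Erf}(r)$.

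Since $\varphi/\mathrm{Erf}$ is increasing, so is $\mathrm{Erf}(r)/\mathrm{Erf}(\sigma r)$ for $r\ge0$. At $r_0$ this ratio equals $C/e$. □

### 3.2. A planar inequality

**Proposition 3.1.** *Let $h:\mathbf R\to[-\infty,\infty)$ be concave, and let $K=\{(x,y):y\le h(x)\}$ have Gaussian measure $\Phi(r)$, where $r_0\le r<\infty$. Then $h$ is positive on $[-m,m]$, and the line through the two points $(\pm m,h(\pm m))$ is at distance at least $r$ from the origin.*

**Proof.** By (F4), $K$ contains the open disc of radius $r>m$. So $h$ is positive and continuous on $(-r,r)$. Write the line as
$$x\sin\theta+y\cos\theta=\rho,\qquad \rho>0,\quad |\theta|<\pi/2.$$
After a reflection we may assume $\theta\ge0$. Suppose that $\rho<r$. We shall show that the complement of $K$ has measure greater than $\mathrm{Erf}(r)$.

$1^0$. *The slope is small.* The point $P_0=(r\sin\theta,r\cos\theta)$ belongs to $\overline K$ and lies strictly above the line. By concavity, and by continuity of $h$ at $m$, all points of $\overline K$ with $x\ge m$ lie on or below the line. Therefore $r\sin\theta=mv$ for some $v\in[0,1)$, and
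$$\cos^2\theta=1-m^2v^2/r^2\ge1-v^2/3.$$
Let $z\ge0$ and $w$ correspond to $v$ as in (6). Lemma 3.1 gives

$$w\cos\theta\ge1-v^2. \tag{7}$$

$2^0$. *Splitting the plane.* Pass to the coordinates
$$X=x\cos\theta-y\sin\theta,\qquad Y=x\sin\theta+y\cos\theta.$$
Under the Gaussian measure these are independent standard normal variables. In these coordinates $P_0=(0,r)$.

Let $P_\pm$ be the points of the line $Y=r$ with $x=\pm m$. They lie strictly above the graph of $h$, at points of continuity, so they are outside $\overline K$. Their $X$-coordinates are
$$X_+=\frac{m(1-v)}{\cos\theta}>0,\qquad X_-=-\frac{m(1+v)}{\cos\theta}<0.$$
Put $S_+=\{X>-z\}$ and $S_-=\{X<-z\}$. By (6) and (7),

$$\mathbf E\{X\mid S_+\}\ge X_+,\qquad \mathbf E\{X\mid S_-\}\le X_-. \tag{8}$$

$3^0$. *Separation.* There are $\delta>0$ and affine functions
$$L_\pm=\alpha_\pm(X-X_\pm)+\beta_\pm(Y-r)$$
with $L_\pm\le-\delta$ on $\overline K$. Evaluating them at $P_0$ gives $\alpha_+>0$ and $\alpha_-<0$.

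Fix a sign and condition on $S_\pm$. The variable $W=\alpha_\pm(X-X_\pm)$ has a log-concave density, is independent of $Y$, and has nonnegative mean by (8). If $\beta_\pm>0$, Lemma 3.2 gives
$$\mathrm{Prob}\{L_\pm\ge0\mid S_\pm\}=\mathbf E\{\Phi(W/\beta_\pm-r)\mid S_\pm\}\ge\mathrm{Erf}(r).$$
If $\beta_\pm\le0$, then $L_\pm$ has nonnegative conditional mean. By (F3), the same probability is then at least $1/e>\mathrm{Erf}(r)$.

$4^0$. *Conclusion.* The set
$$(S_+\cap\{L_+\ge0\})\cup(S_-\cap\{L_-\ge0\})$$
misses $K$ and has measure at least $\mathrm{Erf}(r)$. The open set $S_+\cap\{-\delta<L_+<0\}$ misses both this set and $K$. It is nonempty, because $P_+\in S_+$ and $L_+(P_+)=0$. Hence $1-G(K)>\mathrm{Erf}(r)$, a contradiction. □

### 3.3. Proof of Theorem 2.1

We may assume that $Q\ne\mathbf R^d$ and, increasing $r$ if necessary, that $G(Q)=\Phi(r)$. We use induction on $d$. In each dimension, Lemma 3.4 leaves only the case $r>r_0$, in which $Q$ contains the ball of radius $r>m$. For $d=1$ this gives $m\zeta\in Q$ surely.

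Let $d>1$ and put $Q_x=\{u\in\mathbf R^{d-1}:(x,u)\in Q\}$. If some $Q_x$ is all of $\mathbf R^{d-1}$, then closedness and convexity give $Q=I\times\mathbf R^{d-1}$ with $I\supset[-m,m]$, and again the risk is zero.

Otherwise, $h(x)=\Phi^{-1}(G(Q_x))$ takes values in $[-\infty,\infty)$. It is concave by (F1). By Fubini's theorem, the region under its graph has Gaussian measure $\Phi(r)$, so Proposition 3.1 applies.

The function $\mathrm{Erf}$ is convex and decreasing on $[0,\infty)$, and $h$ is concave and positive on $[-m,m]$. Hence $t\mapsto\mathrm{Erf}(\sigma h(mt))$ is convex on $[-1,1]$. Conditioning on $\zeta_1$, and using the induction hypothesis and $\mathbf E\zeta_1=0$, we get
$$\mathrm{Prob}\{m\zeta\notin Q\}\le C\,\mathbf E\,\mathrm{Erf}(\sigma h(m\zeta_1))\le\frac C2\big[\mathrm{Erf}(\sigma h(m))+\mathrm{Erf}(\sigma h(-m))\big].$$

Write the line of Proposition 3.1 as $x\sin\theta+y\cos\theta=\rho$, with $\cos\theta>0$. Since $\sigma m=1$,
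$$\sigma h(\pm m)=\frac{\sigma\rho\mp\sin\theta}{\cos\theta},\qquad \sigma\rho\ge\sigma r\ge\sqrt3.$$
By Lemma 3.3, the risk is at most $C\,\mathrm{Erf}(\sigma\rho)\le C\,\mathrm{Erf}(\sigma r)$. □

## 4. The lower bounds

### 4.1. Gaussian profiles

Call a concave function $p:(0,\infty)\to\mathbf R$ an *$\Upsilon$-profile* if each of its supporting lines $s\mapsto as-b$ has $a\ge\Upsilon$ and $b\ge0$.

**Lemma 4.1.** *If a closed convex set $Q\neq\mathbf R^d$ contains the ball of radius $\Upsilon>0$, then $p_Q$ is an $\Upsilon$-profile, and*

$$p_Q(s)\ge p_Q(1)+(s-1)\max[\Upsilon,p_Q(1)],\qquad s\ge1. \tag{9}$$

Inequality (9) is contained in [2, Lemma 3.1].

**Proof.** The function $p_Q$ is finite, and it is concave by (F1). Let $R\ge\Upsilon$ be the radius of the largest ball in $Q$. Since $(s+t)Q=sQ+tQ$, fact (F2) gives $p_Q(s+t)\ge p_Q(s)+tR$ for $t>0$. By (F4), $p_Q(s)\le sR$. These two inequalities imply (9). They also show that a supporting line at $s$ has $a\ge R$ and $b=as-p_Q(s)\ge0$. □

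We next relate balls to condition (2). Let $\|u\|_2\le1$. Testing (2) on the vectors $(f,u_1f,\dots,u_df)$, $f\in\mathbf R^n$, shows that $B_0+\sum_lu_lB_l\succeq0$. So the set (3) contains the ball of radius $\Upsilon$.

Conversely, a polyhedron containing this ball can be written as $\{u:q_i^Tu\le1,\ i\le n\}$ with $\|q_i\|_2\le1/\Upsilon$. It has the form (3) with
$$B_0=I,\qquad B_l=-\Upsilon\,\mathrm{Diag}\{q_{1l},\dots,q_{nl}\}.$$
These matrices satisfy $\sum_lB_l^2\preceq I$, which is equivalent to (2).

### 4.2. The construction

In view of §4.1, the following proposition implies Theorem 2.2.

**Proposition 4.1.** *For every $\Upsilon$-profile $p$ there are polyhedra $Q_k$, each containing the ball of radius $\Upsilon$, for which (5) holds with $p$ in place of $p_Q$.*

**Proof.** Enumerate the positive rationals as $s_1,s_2,\dots$, and let $a_js-b_j$ support $p$ at $s_j$. Put $p_k(s)=\min_{j\le k}(a_js-b_j)$. Then $p_k(s_j)=p(s_j)$ for $j\le k$.

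For $(x,y)\in\mathbf R^D\times\mathbf R^D$ define
$$X=\frac1{\sqrt D}\sum_{i=1}^Dx_i,\qquad W=\frac\sigma D\sum_{i=1}^D|y_i|,\qquad N_j=\sqrt{1+\sigma^2b_j^2/D},$$
and let

$$Q_{k,D}=\{(x,y):\ X+b_jW\le a_jN_j,\ \ j=1,\dots,k\}. \tag{10}$$

Because $b_j\ge0$, the $j$th constraint is a system of $2^D$ linear inequalities whose normals have length $N_j$. Thus $Q_{k,D}$ is a polyhedron, and it contains the ball of radius $\min_ja_j\ge\Upsilon$.

Fix $k$ and let $D\to\infty$, so that $N_j\to1$. Under the Gaussian law, $X$ is standard normal and $W\to1$ in probability. Hence
$$\mathrm{Prob}\{\eta\notin sQ_{k,D}\}\to\mathrm{Erf}(p_k(s)).$$
Under random signs, $W=\sigma$ identically, so membership in $\sigma sQ_{k,D}$ means that $X\le\sigma\min_j(a_jN_js-b_j)$. The central limit theorem gives
$$\mathrm{Prob}\{\xi\notin\sigma sQ_{k,D}\}\to\mathrm{Erf}(\sigma p_k(s)).$$

Choose $D_k\ge k$ so that both probabilities are within $1/k$ of their limits at $s_1,\dots,s_k$, and set $Q_k=Q_{k,D_k}$. Then (5) holds at every rational $s$. The probabilities are monotone in $s$ and the limits are continuous, so (5) holds at every $s>0$. □

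### 4.3. Proof of Theorem 2.3

For the upper bound, let $\gamma\ge\sigma$ and let $Q\ne\mathbf R^d$ be an admissible set (3). Then $p_Q(1)\ge r$, and (9) gives $\sigma p_Q(\gamma/\sigma)\ge T$. Applying Theorem 2.1 to $(\gamma/\sigma)Q$ yields $V\le C\,\mathrm{Erf}(T)$.

For the lower bounds, take $r'>r$ and $R\ge\max[\Upsilon,r']$. The function $p(s)=r'+(s-1)R$ is an $\Upsilon$-profile. Since $p(1)>r$, the polyhedra of Proposition 4.1 have Gaussian risk below $\chi$ for large $k$. Taking $s=\gamma/\sigma$ in (5), we obtain
$$V(\chi,\Upsilon,\gamma)\ge\mathrm{Erf}\big(\sigma r'+(\gamma-\sigma)R\big).$$
If $\gamma<\sigma$, let $R\to\infty$. If $\gamma\ge\sigma$, take $R=\max[\Upsilon,r']$ and let $r'\downarrow r$. □

**Remark 4.1.** The procedure in [2] tests the two-sided version of (1). Our upper bounds apply to it unchanged. For lower bounds, replace $X$ by $|X|$ in (10). The polyhedra become symmetric, and each limit $q$ in (5) becomes $\min[2q,1]$. Thus part (i) of Theorem 2.3 also holds for two-sided LMIs. The lower bound in part (ii) becomes $2\,\mathrm{Erf}(T)$, with $T$ computed from $r=\mathrm{ErfInv}(\chi/2)$.

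## 5. Two consequences

### 5.1. Convex Lipschitz functions

**Corollary 5.1.** *Let $\zeta$ satisfy Assumption A. Let $f$ be convex and $1$-Lipschitz in the Euclidean norm, and let $M$ be a median of $f(\sigma\eta)$. Then*
$$\mathrm{Prob}\{f(\zeta)>M+t\}\le C\,\mathrm{Erf}(t),\qquad t\ge0.$$

**Proof.** By (F2), the set $\{u:f(\sigma u)\le M+t\}$ has Gaussian risk at most $\mathrm{Erf}(t/\sigma)$. Apply Theorem 2.1. □

The factor $\sigma$ therefore enters only the centering, and the tail is that of a normal variable of unit variance. Linear functions show that this variance is optimal. The function $\|u\|_1/\sqrt d$ shows that $\sigma$ is optimal.

The Gaussian centering is essential. Let $k=\lceil d/2+d^{3/4}\rceil$, and let $f(u)$ be $k^{-1/2}$ times the sum of the $k$ largest coordinates of $u$. If $\xi$ has $N$ positive entries, then $f(\xi)=(2\min[N,k]-k)/\sqrt k$. Around its own median, this variable is asymptotically $\mathcal N(0,2)$.

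### 5.2. Unimodal perturbations

**Corollary 5.2.** *Let the $\zeta_l$ be independent, symmetric, unimodal, and supported on $[-1,1]$. Let $Q$ be closed and convex, with Gaussian risk at most $\mathrm{Erf}(r)$, $r>0$. Then*
$$\gamma\ge\sqrt{\pi/6}\quad\Rightarrow\quad\mathrm{Prob}\{\zeta\notin\gamma Q\}\le C\,\mathrm{Erf}(\sqrt3\,\gamma r).$$

**Proof.** A symmetric unimodal law is a scale mixture of uniform laws. Using binary expansions, we can write $\zeta_l=R_l\sum_{j\ge1}2^{-j}\xi_{lj}$, where the $R_l\in[0,1]$ and the signs $\xi_{lj}$ are all independent.

Put $s=\sqrt3\gamma/\sigma\ge1$. By (F4) and (9), $sQ$ has Gaussian risk at most $\mathrm{Erf}(sr)$. The linear map
$$A_Ju=\Big(\sqrt3\sum_{j\le J}2^{-j}u_{lj}\Big)_{l\le d}$$
sends a standard Gaussian vector to $\mathcal N(0,(1-4^{-J})I_d)$. Since $0\in Q$, the set $A_J^{-1}(sQ)$ also has Gaussian risk at most $\mathrm{Erf}(sr)$.

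Conditionally on the $R_l$, the array $u=(R_l\xi_{lj})$ satisfies Assumption A. Theorem 2.1 gives
$$\mathrm{Prob}\{A_Ju\notin\sqrt3\gamma Q\}\le C\,\mathrm{Erf}(\sqrt3\gamma r).$$
As $J\to\infty$, we have $A_Ju\to\sqrt3\zeta$. Since $Q$ is closed, Fatou's lemma completes the proof. □

For this class, the Comparison Theorem of [2] together with (9) gives $\mathrm{Erf}(\sigma\gamma r)$, for symmetric $Q$ and $\gamma\ge\sqrt{2/\pi}$. Corollary 5.2 replaces $\sigma$ by $\sqrt3$ on a larger range of $\gamma$. Among bounds that depend only on $r$ and $\gamma$, it is optimal up to the factor $C$, by the central limit theorem for half-spaces.

For uniform perturbations, $W\to\sigma/2$ in (10). The argument of §4.3 then shows that no nontrivial bound exists for $\gamma<\sqrt{\pi/8}$. We have not determined the optimal bound for this class when $\sqrt{\pi/8}\le\gamma<\sqrt{\pi/6}$, nor its optimal dependence on $\Upsilon$.

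## 6. Numerical illustration

Suppose that Assumption A and (2) hold, and that a simulation bounds the Gaussian risk of (3) by $\mathrm{Erf}(r)$, $r>0$, with confidence $1-\delta$. By Theorem 2.3, with the same confidence, (1) holds with probability at least $1-\epsilon$ for

$$\gamma=\sigma+\frac{\max[\mathrm{ErfInv}(\epsilon/5.46)-\sigma r,\ 0]}{\max[\Upsilon,r]}. \tag{11}$$

By the same theorem, no rule that depends only on $(r,\Upsilon,\epsilon)$ and is valid in all dimensions can return less than (11) with $5.46$ replaced by $1$. Table 1 compares these values with the smallest factor certified by [2, (52)].

**Table 1.** Safety factors $\gamma$ for $\chi=0.01$ and $\Upsilon\le\mathrm{ErfInv}(\chi)$, rounded to two decimals.

| $\epsilon$ | Majorization Theorem of [2] | Rule (11) | Lower bound for all rules |
|---|---|---|---|
| $10^{-4}$ | 2.13 | 1.77 | 1.60 |
| $10^{-6}$ | 2.67 | 2.19 | 2.04 |
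| $10^{-10}$ | 3.51 | 2.84 | 2.73 |

As $\epsilon\to0$ in this setting, the ratio of (11) to the lower bound tends to $1$. For the Majorization Theorem the ratio tends to $\sqrt{\pi/2}$.

## Appendix A. Proofs of the scalar lemmas

**Proof of Lemma 3.1.** By symmetry, let $v\in[0,1)$, and regard $z$ and $w$ as functions of $v$. The odd function $z(v)$ solves $z'=\sigma e^{z^2/2}$. Repeated differentiation shows that all its derivatives are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, it equals its Maclaurin series there:
$$z=\sigma\big(v+\pi v^3/12+\cdots\big).$$
Since $w'=-\sigma z$, we obtain
$$w=1-\sum_{k\ge1}c_kv^{2k},\qquad c_k\ge0,\quad c_1=\pi/4,\quad c_2=\pi^2/96.$$
Moreover $\sum_kc_k=1$, because $w\to0$ as $v\to1$. All coefficients in the next series are therefore nonnegative, and
$$\frac w{1-v^2}=\sum_{k\ge0}(1-c_1-\dots-c_k)v^{2k}\ge1+\frac{v^2}5+\frac{v^4}{10}.$$
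The square of the right-hand side is at least $1+v^2/3+v^4/6$. This is at least
$$1+\frac{v^2}3+\frac{v^4}{9-3v^2}=\frac1{1-v^2/3}.\qquad\square$$

**Proof of Lemma 3.2.** Let $S(t)=\mathrm{Prob}\{Z>t\}$. By (F3), $S$ is log-concave and $S(0)\ge1/e$. The function $q(t)=\varphi(t-r)-\varphi(r)$ is nonnegative on $[0,2r]$ and negative elsewhere. Since $\mathbf EZ\ge0$,

$$\mathbf E\,\Phi(Z-r)-\mathrm{Erf}(r)\ \ge\ \mathbf E\int_0^Zq(t)\,dt\ \ge\ \int_0^\infty q(t)S(t)\,dt. \tag{12}$$

If $S(2r)=0$, the last integral is nonnegative and we are done. Otherwise define $\lambda\ge0$ by $S(2r)=S(0)e^{-2r\lambda}$. Log-concavity gives $S(t)\ge S(0)e^{-\lambda t}$ on $[0,2r]$, and the reverse inequality for $t\ge2r$.

Suppose that $\lambda\ge1/r$, and let $U$ be exponential with mean $1/\lambda$. The last integral in (12) is at least
$$S(0)\int_0^\infty q(t)e^{-\lambda t}dt=\frac{S(0)\varphi(r)}\lambda\Big(\mathbf Ee^{rU-U^2/2}-1\Big).$$
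This is nonnegative by Jensen's inequality, because $\mathbf E\{rU-U^2/2\}=r/\lambda-1/\lambda^2\ge0$.

Suppose instead that $\lambda<1/r$. Then $S(t)\ge e^{-1-t/r}$ on $[0,2r]$, and
$$\mathbf E\,\Phi(Z-r)=\int_{\mathbf R}\varphi(t-r)S(t)\,dt\ge e^{-2}\int_{-r}^r\varphi(u)e^{-u/r}du\ge e^{-2}\big(1-2\,\mathrm{Erf}(r)\big).$$
Since $\mathrm{Erf}(r)<0.1$, the last quantity exceeds $0.8e^{-2}>0.1>\mathrm{Erf}(r)$. □

**Proof of Lemma 3.3.** We include a proof of this known inequality for completeness. Let $a\ge0$ and $u_\pm=(x\pm a)/\sqrt{1-a^2}$. Equality holds at $a=0$, and
$$\frac d{da}\big[\mathrm{Erf}(u_+)+\mathrm{Erf}(u_-)\big]=-\frac{\varphi(u_+)}{(1-a^2)^{3/2}}\Big[1+ax-(1-ax)e^{2ax/(1-a^2)}\Big].$$
The last bracket is positive if $ax\ge1$. If $ax<1$, it is nonnegative exactly when $\operatorname{artanh}(ax)\ge ax/(1-a^2)$. This follows by comparing the power series in $a$ term by term, since $x^{2k}\ge3^k\ge2k+1$. □
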